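\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Gra}{\mathrm{Gr}}
\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\title{A limit to temperature uniformity in the shape optimization of the steady planar Boussinesq system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
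\maketitle

\begin{abstract}
We study how small the temperature variance can be in the planar containers of Ceretani, Hu, Mu and Rautenberg, which have no-slip walls and an adjustable bottom of bounded slope. We assume that there is no internal heat source, and that the wall temperature is Lipschitz, zero on the fixed walls, and bounded below in mean square on the bottom. First, we prove that every steady incompressible flow leaves a variance of at least $c(1+\Pe)^{-8/17}$, where $\Pe$ is the $L^2$ norm of the velocity gradient in thermal units and $c$ does not depend on the shape. We then show that every weak solution of the unforced stationary Boussinesq system has variance at least $c(1+\Ra)^{-4/13}$, for all Rayleigh numbers $\Ra$ and all Prandtl numbers. The main step is a dissipation estimate obtained from a hodograph transformation. Finally, for a flat bottom and a class of antisymmetric wall temperatures, we construct stirred flows whose variance is of order $\Pe^{-8/17}$. Thus the exponent $8/17$ is optimal. Whether $4/13$ is optimal remains open.
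\end{abstract}

\noindent\textbf{Key words.} Shape optimization, Boussinesq equations, temperature variance, scaling law, hodograph transformation.

\noindent\textbf{AMS subject classifications.} 35Q35, 49Q10, 76D55, 76R10, 35B45.

\section{Introduction}
This work concerns the extent to which a steady flow can make the temperature in a container uniform when the walls are not at a uniform temperature. The setting is that of Ceretani, Hu, Mu and Rautenberg \cite{CHMR}. A fluid fills a planar container $\Omega_\gamma$ whose bottom is the graph of a function $\gamma$. The velocity vanishes on the boundary, and the temperature $T$ is prescribed on the bottom and is zero on the other walls. The design objective is the variance
\[
J_1(T,\gamma)=\|T-I(T,\gamma)\|_{L^2(\Omega_\gamma)}^2,\qquad I(T,\gamma)=\frac1{|\Omega_\gamma|}\int_{\Omega_\gamma}T\,dx .
\]
For small data, \cite{CHMR} proves that an optimal shape exists and derives an optimality condition. It does not estimate the optimal value.

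Our goal is to find out how far this value can be lowered if the smallness assumptions are dropped, and if active stirring is allowed as well, as proposed at the end of \cite{CHMR}. We keep the slope constraint on the bottom and exclude internal heat sources. The wall temperature is taken to be Lipschitz, and bounded below in mean square on the bottom. Let $\Pe$ be the $L^2$ norm of the velocity gradient in thermal units, so that $\Pe^2$ measures the power spent on the flow. We prove the following.
\begin{itemize}
\item[(i)] For every admissible shape and every steady incompressible no-slip flow, $J_1\ge c(1+\Pe)^{-8/17}$ (Theorem \ref{Thm:Pe}).
\item[(ii)] For every admissible shape and every weak solution of the stationary Boussinesq system without body force, $J_1\ge c(1+\Ra)^{-4/13}$, uniformly in the Prandtl number (Theorem \ref{Thm:Ra}).
\item[(iii)] Suppose that the bottom is flat and that its temperature is $C^2$, odd about the midpoint, and zero near the midpoint and the corners. Then there are flows with arbitrarily large $\Pe$ and $J_1\le C\,\Pe^{-8/17}$ (Theorem \ref{Thm:Sharp}).
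\end{itemize}
The lower bounds apply to the wall temperature used in the experiments of \cite{CHMR}, while the construction does not. The flows in (iii) are maintained by a body force, so they do not show that (ii) is optimal.

Lower bounds for the variance of a stirred scalar with internal sources go back to Thiffeault, Doering and Gibbon \cite{TDG}; see also \cite{STD}, and \cite{HHM} for the associated control problem. Recent work on the design of cooling flows and walls includes \cite{Alben,Tobasco,BF,PA}. When the wall temperature is prescribed, the literature has concentrated on the heat flux. In a layer, the flux is at most of order $\Pe^{2/3}$, which is attained up to a logarithm in two dimensions \cite{DT} and without loss in three \cite{Kumar}; this design problem was introduced in \cite{HCD}. For buoyancy-driven flows the flux is at most of order $\Ra^{1/2}$, between flat walls \cite{DC} and between rough ones \cite{GD}. Together with a trace inequality, these results give variance bounds of order $\Pe^{-2/3}$ and $\Ra^{-1/2}$ in a layer. We know of no stronger earlier bound for no-slip walls and arbitrary Prandtl number, and of no earlier determination of the optimal exponent for the variance.

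The improvement comes from an estimate that is specific to steady planar flows. Let $\psi$ be the stream function, equal to zero on the walls, and let $\theta=T-I(T,\gamma)$. Theorem \ref{Thm:Key} gives
\begin{equation}\label{eq:intro}
\int_{\{|\psi|>P\}}|\nabla\theta|^2\,dx\le\frac CP\int|\theta\,\Delta\psi|\,dx+\frac C{P^{5/3}}\int|\Delta\psi|\,dx .
\end{equation}
Estimates of the dissipation away from the separatrices, and test functions that depend on $\psi$, are known for a fixed cellular flow of large amplitude \cite{FP,Heinze,NPR}. The constant in \eqref{eq:intro} does not depend on the flow, and the leading term counts vorticity only where the temperature differs from its mean. To prove it, we use the temperature and its conjugate function as coordinates, a classical device for planar elliptic equations \cite{AN,AIM}. A primitive of $\psi$ then solves a perturbed Aronsson equation. We treat this equation by adapting the comparison with cones of \cite{CEG}, in the form of the convexity criterion of \cite{ACJS}.

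Section \ref{Sec:Model} fixes the model and the assumptions. In Section \ref{Sec:Key} we prove \eqref{eq:intro}, and in Section \ref{Sec:Lower} we derive the lower bounds from it. Section \ref{Sec:Sharp} contains the construction, and Section \ref{Sec:Conclusion} lists the questions that remain open.

\section{The Boussinesq system and the admissible domains}\label{Sec:Model}
In this section we recall the setting of \cite{CHMR} and record some elementary facts.

\begin{definition}[Admissible domains]
Fix $L>0$ and $\nu\in(0,1)$. The class $\mathcal O$ consists of the domains
\[
\Omega_\gamma=\{(x_1,x_2):0<x_1<1,\ \gamma(x_1)<x_2<1\}
\]
with $\gamma\in H_0^1(0,1)$, $\gamma\le1-\nu$ and $|\gamma'|\le L$ a.e. The graph of $\gamma$ is denoted by $\Gamma_\gamma$.
\end{definition}

\begin{assumption}[Wall temperature]\label{Ass}
We have $\Omega_\gamma\in\mathcal O$. The function $T_d$ is Lipschitz on $[0,1]\times[-L,1]$, vanishes on $\partial\Omega_\gamma\setminus\Gamma_\gamma$, and satisfies
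\[
\int_0^1T_d(x_1,\gamma(x_1))^2\,dx_1\ge b>0 .
\]
\end{assumption}

The datum $T_d=\alpha x_1(1-x_1)(1-x_2)$ of \cite{CHMR} satisfies this for every $\Omega_\gamma\in\mathcal O$, with $b=\alpha^2\nu^2/30$.

Let $V(\Omega_\gamma)$ be the space of divergence-free fields in $H_0^1(\Omega_\gamma;\R^2)$, normed by $\|\nabla\vv\|_2$. Given positive numbers $\Rey,\Pra,\Gra$ and a force $\bg_1\in V(\Omega_\gamma)'$, a weak solution is a pair $(\vv,T)$ with $\vv\in V(\Omega_\gamma)$ and $T-T_d\in H_0^1(\Omega_\gamma)$ such that
\begin{equation}\label{eq:Bouss}
\vv\cdot\nabla\vv-\frac1\Rey\Delta\vv-\frac{\Gra}{\Rey^2}T\mathbf e=\bg_1\ \text{ in }V(\Omega_\gamma)',\qquad
\vv\cdot\nabla T-\frac1{\Rey\Pra}\Delta T=0\ \text{ in }H^{-1}(\Omega_\gamma),
\end{equation}
where $\mathbf e=(0,1)$. This is the system of \cite{CHMR} with no heat source. We set
\[
\uu=\Rey\Pra\,\vv,\qquad\Pe=\|\nabla\uu\|_2,\qquad\Ra=\Gra\Pra,\qquad\mathcal F=\Rey^2\Pra\,\|\bg_1\|_{V(\Omega_\gamma)'} .
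\]
The heat equation becomes
\begin{equation}\label{eq:heat}
\LL T:=\uu\cdot\nabla T-\Delta T=0,\qquad T-T_d\in H_0^1(\Omega_\gamma).
\end{equation}
For each $\uu\in V(\Omega_\gamma)$ it has a unique solution $T_\uu$, and $\|T_\uu\|_\infty\le\|T_d\|_\infty$.

Subtracting two copies of \eqref{eq:heat} gives $\|\nabla(T_\uu-T_{\uu'})\|_2\le\|T_d\|_\infty\|\uu-\uu'\|_2$. Smooth compactly supported fields are dense in $V(\Omega_\gamma)$ \cite{Temam}, and $\Omega_\gamma$ is simply connected. It is therefore enough to prove our estimates for
\[
\uu=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi),\qquad\psi\in C_c^\infty(\Omega_\gamma).
\]
For such fields, $T_\uu$ is smooth in the interior and continuous up to the boundary. We write $\omega=\Delta\psi$, so that $\|\omega\|_2=\Pe$. Multiplying $\omega$ by a truncation of $\psi$ gives
\begin{equation}\label{eq:trunc}
\int_{\{|\psi|<P\}}|\nabla\psi|^2\,dx\le P\|\omega\|_1\qquad\text{for all }P>0 .
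\end{equation}
This only requires that $\psi$ vanish on the boundary. The equation $\LL T=0$ and the measures $|\nabla T|^2dx$ and $\omega\,dx$ are invariant under conformal changes of variables, with $T$ and $\psi$ transported as scalars.

\begin{lemma}[Variance and dissipation]\label{Lem:trace}
Under Assumption \ref{Ass}, every $T\in T_d+H_0^1(\Omega_\gamma)$ satisfies
\[
b\le4\nu^{-1}J_1(T,\gamma)+8J_1(T,\gamma)^{1/2}\|\nabla T\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\theta=T-I(T,\gamma)$. A vertical section of $\Omega_\gamma$ has length at least $\nu$. At each of its ends, $\theta^2$ is thus at most $\int(\nu^{-1}\theta^2+2|\theta\,\partial_2\theta|)\,dx_2$. The two end values of $\theta$ differ by $T_d(x_1,\gamma(x_1))$. We square this difference and integrate in $x_1$.
\end{proof}

\section{The dissipation away from the zero streamline}\label{Sec:Key}
The purpose of this section is to prove \eqref{eq:intro}. We first treat boundary values that are the indicator function of an arc, and obtain the general case by superposition. All constants in this section are absolute.

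Until the end of Lemma \ref{Lem:arc}, $H$ is a Jordan domain, $\Sigma\subset\partial H$ is an open arc with distinct endpoints, and $\psi\in C_c^\infty(\R^2)$ vanishes near $\overline\Sigma$. It need not vanish on the rest of $\partial H$, and $\|\omega\|_1$ is taken over $\R^2$. We let $\theta$ be the bounded solution of $\LL\theta=0$ in $H$ with boundary values $1$ on $\Sigma$ and $0$ on $\partial H\setminus\overline\Sigma$.

\subsection{Hodograph variables}
The equation for $\theta$ reads $\mathrm{div}(\nabla\theta+\psi\nabla^\perp\theta)=0$. Hence there is a function $K$ on $H$ with
\[
\nabla K=\nabla^\perp\theta-\psi\nabla\theta .
\]

\begin{lemma}[The hodograph equation]\label{Lem:hodo}
The map $(t,k)=(\theta,K)$ is a diffeomorphism of $H$ onto $(0,1)\times\R$, and $dt\,dk=|\nabla\theta|^2dx$. As a function of $(t,k)$, $\psi$ vanishes for $t$ near $1$ and for large $|k|$. It satisfies $\psi_k^2\,dt\,dk\le|\nabla\psi|^2dx$ and
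\begin{equation}\label{eq:hodo}
\psi_{tt}-(\psi^2)_{tk}+\left(\psi+\tfrac13\psi^3\right)_{kk}=\mu:=\frac{\omega}{|\nabla\theta|^2} .
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian of $\theta+iK$ is $|\nabla\theta|^2$, and $|\nabla\theta|^2+|\nabla K|^2=(2+\psi^2)|\nabla\theta|^2$. So this map is quasiregular. By the Stoilow factorization \cite{AIM} and the Riemann mapping theorem, it equals $\Phi\circ\Xi$, where $\Xi$ is a quasiconformal map of $H$ onto the unit disk and $\Phi$ is holomorphic. Since $H$ is a Jordan domain, $\Xi$ extends to a homeomorphism of the closures.

It follows that the real part of $\Phi$ is the harmonic measure of the arc $\Xi(\Sigma)$. Thus $\Phi$ maps the disk conformally onto $(0,1)\times\R$, the arc onto $\{t=1\}$, and its endpoints to $k=\pm\infty$. This shows that $(\theta,K)$ is a homeomorphism and locates the support of $\psi$. At a critical point of a nonconstant solution, the level set consists of at least two crossing curves \cite{HW}. Here every level set is homeomorphic to a line, so $\nabla\theta\ne0$.

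Let $X=\partial_t-\psi\partial_k$. For every smooth $\varphi$ we have $\nabla\varphi=(X\varphi)\nabla\theta+\varphi_k\nabla^\perp\theta$, and therefore
\[
\nabla\psi\cdot\nabla\varphi\,dx=(X\psi\,X\varphi+\psi_k\varphi_k)\,dt\,dk .
\]
The choice $\varphi=\psi$ gives the stated inequality. Compactly supported $\varphi$ give $\mu=(X\psi)_t-(\psi X\psi)_k+\psi_{kk}$, which is \eqref{eq:hodo}.
\end{proof}

We extend $\psi$ and $\mu$ by zero to $t\ge1$, and define a measure on the $k$-axis by
\[
G(J)=\int_J\int_0^1t|\mu|\,dt\,dk,\qquad\text{so that}\qquad G(\R)=\int_H\theta|\omega|\,dx .
\]
For $k_0\in\R$, let $\lambda(k_0)$ be the largest $r>0$ such that
\[
1+G([k_0-r,k_0+r])\ge r^2/2000 .
\]
The function $\lambda$ is bounded and larger than $1$. We also associate with $k_0$ the primitive
\[
S(t,k)=\int_{k_0}^k\psi(t,k')\,dk'+S_0(t),
\]
where $S_0$ vanishes near $t=1$ and $S_0''=\big(2\psi\psi_t-(1+\psi^2)\psi_k\big)(t,k_0)$. Integration of \eqref{eq:hodo} gives
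\begin{equation}\label{eq:S}
\cA S:=S_{tt}-2S_kS_{tk}+(1+S_k^2)S_{kk}=\int_{k_0}^k\mu(t,k')\,dk' .
\end{equation}
The expression $\cA S-S_{kk}$ is the Aronsson operator of the Hamiltonian $S_t-S_k^2/2$. This suggests the comparison functions in the next proof.

\begin{lemma}[Pointwise bound for the primitive]\label{Lem:S}
If $R\ge\lambda(k_0)$, then $|S(t,k)|\le R^2/t$ for all $t>0$ and $|k-k_0|\le R$.
\end{lemma}

\begin{proof}
Let $k_0=0$. We may replace $S(t,k)$ by $S(t+t_0,k)$, which does not increase $G$, and let $t_0\downarrow0$ at the end. So we assume that $S$ is smooth and bounded on $[0,1]\times\R$. Then
\begin{equation}\label{eq:ind}
-\frac{R^2}{20\,t}\le S\le\frac{R^2}{20}\qquad\text{on }(0,1]\times[-R,R]
\end{equation}
holds for all large $R$. It suffices to show that, if $R\ge\lambda(0)$, then \eqref{eq:ind} implies the same statement for $R/4$. Put
\[
m(t)=\int_{-R}^R|\mu(t,k)|\,dk,\qquad N=1+\int_0^1t\,m(t)\,dt\le\frac{R^2}{2000} .
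\]

The function $Z=-(k-k_1)^2/(2(t-t_1))$ satisfies $\cA Z=-1/(t-t_1)$. Suppose that $S-Z-\phi(t)$, with $\phi\in C^2$, has a local extremum at a point with $|k|<R$. At that point $S_k=Z_k$, so $\cA S$ and $\cA Z$ have the same positive definite coefficient matrix. By \eqref{eq:S},
\begin{equation}\label{eq:touch}
\phi''\le m+\frac1{t-t_1}\ \text{ at a minimum},\qquad\phi''\ge-m+\frac1{t-t_1}\ \text{ at a maximum}.
\end{equation}

\emph{Step 1.} Let $0\le t_1<1$ and $|k_1|\le R/2$. For $t_1<t\le1$ define
\[
w(t)=\min_{|k|\le R}\left[S(t,k)+\frac{(k-k_1)^2}{2(t-t_1)}\right],\qquad
\phi_1(t)=\int_t^1(t'-t)\left(m(t')+\frac1{t'-t_1}\right)dt' .
\]
Then $0\le\phi_1\le N$. By \eqref{eq:ind}, the bracket is at least $3R^2/40$ for $|k|=R$ and at most $R^2/20$ for $k=k_1$. The minimum is therefore interior. By \eqref{eq:touch}, a $C^2$ function that touches $w-\phi_1$ from below has nonpositive second derivative at the point of contact. Hence $w-\phi_1$ is concave. It vanishes at $t=1$ together with its derivative, so it is nonpositive and nondecreasing. Since $w(t)\to S(t_1,k_1)$ as $t\downarrow t_1$, we obtain
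\begin{equation}\label{eq:step1}
S(t_1,k_1)\le N,\qquad S(t,k)\ge S(t_1,k_1)-N-\frac{(k-k_1)^2}{2(t-t_1)}\quad(t_1<t\le1,\ |k|\le R).
\end{equation}

\emph{Step 2.} Now let $|k_1|\le R/4$, and define on $[0,1]$
\[
n(t)=\max_{|k|\le R/2}\left[S(t,k)-\frac{(k-k_1)^2}{2(2-t)}\right],\qquad\phi_2(t)=\int_t^1(t'-t)(m(t')+1)\,dt'\le N .
\]
For $|k|=R/2$, the bracket is at most $N-R^2/64<-2N$ by \eqref{eq:step1}. On any interval $(t_*,1]$ where $n>-2N$, the maximum is thus interior, and \eqref{eq:touch} with $t_1=2$ shows that $n+\phi_2$ is convex. This function and its derivative vanish at $t=1$, so $n\ge-N$ on the interval. By continuity, $n\ge-N$ on all of $[0,1]$.

\emph{Step 3.} Let $k_*$ attain the maximum $n(0)$. Then $S(0,k_*)\ge-N$, and $(k_*-k_1)^2\le8N$ because $S(0,k_*)\le N$. We apply the second inequality of \eqref{eq:step1} with $(0,k_*)$ in place of $(t_1,k_1)$, and find
\[
-\frac{6N}t\le-2N-\frac{4N}t\le S(t,k_1)\le N .
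\]
Since $6N\le(R/4)^2/20$, this is \eqref{eq:ind} for $R/4$.
\end{proof}

\subsection{The dissipation estimate}
In hodograph variables the dissipation is an area, so we have to measure the set where $|\psi|$ is large.

\begin{lemma}[The case of one arc]\label{Lem:arc}
For every $P>0$,
\[
\int_{H\cap\{|\psi|>2P\}}|\nabla\theta|^2\,dx\le\frac CP\int_H\theta|\omega|\,dx+\frac C{P^{5/3}}\|\omega\|_1 .
\]
\end{lemma}

\begin{proof}
The left side is the area of $E=\{(t,k):|\psi|>2P\}$.

\emph{Step 1: small temperatures.} Let $\beta\ge0$ be smooth, zero on $[-P,P]$ and one outside $[-2P,2P]$, with $P|\beta'|+P^2|\beta''|\le C$. By \eqref{eq:trunc}, $\|\Delta\beta(\psi)\|_1\le C\|\omega\|_1/P$. For $a,\kappa>0$ let $g(t)=\min\{(t-\kappa)^+,a\}$ and $\hat g(t)=\int_0^tg$. The function $\beta(\psi)g(\theta)$ has compact support in $H$. Testing $\LL\theta=0$ with it gives
\[
\int_H\beta(\psi)g'(\theta)|\nabla\theta|^2\,dx=\int_H\hat g(\theta)\,\Delta\beta(\psi)\,dx .
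\]
We let $\kappa\downarrow0$ and obtain
\begin{equation}\label{eq:small}
|E\cap\{t<a\}|\le Ca\|\omega\|_1/P .
\end{equation}
With $a=1$ this proves the lemma for bounded $P$. From now on $P$ is large.

\emph{Step 2: the set where $\lambda>100$.} By Vitali's covering lemma there are disjoint intervals $J_i=[k_i-\lambda_i,k_i+\lambda_i]$, with $\lambda_i=\lambda(k_i)>100$, whose fivefold dilates $5J_i$ cover this set. The definition of $\lambda$ gives $\lambda_i^2\le2500\,G(J_i)$.

Fix $i$, let $S$ be associated with $k_i$, and put $R=10\lambda_i$. For $a=2^{-j}$, $j\ge1$, let $\zeta$ be a cutoff that equals one on $(a,2a)\times5J_i$ and is supported in $(a/2,4a)\times(k_i-R,k_i+R)$, with $a|\zeta_t|+R|\zeta_k|\le C$. We multiply
\[
\cA S=(S_t-\psi^2)_t+\left(\psi+\tfrac13\psi^3\right)_k
\]
by $-S\zeta^4$ and integrate by parts. The terms without derivatives of $\zeta$ add up to
\[
\zeta^4\left[\left(S_t-\tfrac12\psi^2\right)^2+\tfrac1{12}\psi^4+\psi^2\right]\ge c\,\zeta^4(S_t^2+\psi^4+\psi^2).
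\]
By \eqref{eq:S}, the integral of $|\cA S|$ over $\operatorname{supp}\zeta$ is at most $4Ra^{-1}G([k_i-R,k_i+R])\le R^3/a$. Young's inequality and Lemma \ref{Lem:S} then give
\[
\iint\zeta^4\psi^4\le C\iint_{\operatorname{supp}\zeta}\left(S^2\zeta_t^2+S^2\zeta_k^2+S^4\zeta_k^4+|S\,\cA S|\right)\le\frac{CR^5}{a^3} .
\]
So the part of $E$ in $(a,2a)\times5J_i$ has area at most $C\min\{aR,R^5a^{-3}P^{-4}\}$. The sum over $a$ is at most $CR^2/P$. The sum over $i$ is then at most $CG(\R)/P$.

\emph{Step 3: the remaining points.} Let $a=P^{-2/3}$, and let $E'$ be the set of $(t,k_0)\in E$ with $t\ge a$ and $k_0\notin\bigcup_i5J_i$. At such a point, Lemma \ref{Lem:S} applies with $R=100$. Since $S_k=\psi$ and $aP=P^{1/3}$ is large, the maximal interval around $k_0$ on which $|\psi(t,\cdot)|>P$ has length at most $C/(aP)$.

The function $v=\min\{(|\psi|-P)^+,P\}$ vanishes at the ends of these intervals and equals $P$ on $E$. Poincar\'e's inequality on each interval, Lemma \ref{Lem:hodo} and \eqref{eq:trunc} yield
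\[
P^2|E'|\le\frac C{(aP)^2}\iint v_k^2\,dt\,dk\le\frac{CP}{(aP)^2}\|\omega\|_1 .
\]
Thus $|E'|\le CP^{-5/3}\|\omega\|_1$. By \eqref{eq:small}, the same bound holds for $E\cap\{t<a\}$.
\end{proof}

The first term in Lemma \ref{Lem:arc} is linear in $\theta$, which allows us to superpose.

\begin{theorem}[Dissipation away from the zero streamline]\label{Thm:Key}
Let $\Omega$ be a Jordan domain and $\psi\in C_c^\infty(\Omega)$. Let $\theta\in C(\overline\Omega)\cap C^2(\Omega)$ solve $\nabla^\perp\psi\cdot\nabla\theta=\Delta\theta$, and assume that $\theta|_{\partial\Omega}$ has finite total variation $\TV$. Then, for every $P>0$,
\[
\int_{\{|\psi|>P\}}|\nabla\theta|^2\,dx\le C\left(\frac{\TV}P\int_\Omega|\theta\omega|\,dx+\frac{\TV^2}{P^{5/3}}\|\omega\|_1\right).
\]
\end{theorem}

\begin{proof}
By conformal invariance we may take $\Omega$ to be the unit disk. We replace the boundary values by their Fej\'er means, which does not increase $\TV$. We then add a small constant so that $0$ is a regular value of both $\theta$ and $\theta|_{\partial\Omega}$. By the maximum principle and interior estimates, the modified solutions converge to the original one in $C^1(\operatorname{supp}\psi)$. It suffices to treat them.

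The maximum principle excludes closed curves in $\{\theta=0\}$. This set therefore consists of finitely many disjoint smooth crosscuts, and each component of $\{\theta>0\}$ is a Jordan domain. For $a>0$ let $\mathcal I_a$ be the finite family of components of $\{\theta>a\}\cap\partial\Omega$. Each $\Sigma\in\mathcal I_a$ lies on the boundary of one component $H$. Let $\theta_\Sigma$ be the bounded solution in $H$ whose boundary values are the indicator of $\Sigma$, extended by zero outside $H$. The layer-cake formula for the boundary values gives
\[
\theta^+=\int_0^\infty\sum_{\Sigma\in\mathcal I_a}\theta_\Sigma\,da .
\]
If $\overline\Sigma=\partial\Omega$, then $\nabla\theta_\Sigma=0$. The number of the other arcs in $\mathcal I_a$, integrated over $a$, is at most $\TV$. By the Cauchy--Schwarz inequality,
\[
\int_{\{|\psi|>P\}}|\nabla\theta^+|^2\,dx\le\TV\int_0^\infty\sum_{\Sigma\in\mathcal I_a,\ \overline\Sigma\ne\partial\Omega}\ \int_{H\cap\{|\psi|>P\}}|\nabla\theta_\Sigma|^2\,dx\,da .
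\]
We apply Lemma \ref{Lem:arc} to each term and repeat the argument for $-\theta$.
\end{proof}

\section{Lower bounds for the temperature variance}\label{Sec:Lower}
We now return to the containers. Lemma \ref{Lem:trace} shows that a small variance requires a large dissipation. The next lemma shows that a small variance also limits the dissipation and the work of buoyancy. In this section, constants depend only on $L$, $\nu$, $b$ and $\|T_d\|_{W^{1,\infty}}$.

\begin{lemma}[Dissipation and work of buoyancy]\label{Lem:work}
Let Assumption \ref{Ass} hold, and let $\uu\in V(\Omega_\gamma)$, $T=T_\uu$ and $\Pi\ge1$. If $J_1(T,\gamma)<\Pi^{-8/17}$, then
\[
\|\nabla T\|_2^2+\left|\int_{\Omega_\gamma}Tu_2\,dx\right|\le C\,\Pi^{8/17}\left(1+\frac\Pe\Pi\right).
\]
\end{lemma}

\begin{proof}
By density we may assume that $\uu=\nabla^\perp\psi$ with $\psi\in C_c^\infty(\Omega_\gamma)$. Put
\[
\theta=T-I(T,\gamma),\qquad\eta=T_d-I(T,\gamma),\qquad z=1+\Pe/\Pi,\qquad P=\Pi^{7/17} .
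\]
Then $\TV\le C$, $\|\omega\|_1\le Cz\Pi$ and $\|\theta\omega\|_1\le z\Pi^{13/17}$. Theorem \ref{Thm:Key} gives
\[
\int_{\{|\psi|>P\}}|\nabla\theta|^2\,dx\le Cz\left(\Pi^{6/17}+\Pi^{16/51}\right)\le Cz\Pi^{6/17} .
\]
Let $\chi=\min\{1,(2-|\psi|/P)^+\}$. This function equals one near the boundary, and $\uu\cdot\nabla\chi=0$. By \eqref{eq:trunc}, $\|\nabla\chi\|_2^2\le Cz\Pi^{10/17}$ and $\|\chi\uu\|_2^2\le Cz\Pi^{24/17}$. Since $\nabla\chi=0$ a.e.\ on $\{|\psi|\le P\}$, it follows that
\[
\mathcal E:=\int_{\Omega_\gamma}\big(|\nabla\theta||\nabla\chi|+|\theta|\chi|\uu|\big)\,dx\le Cz\Pi^{8/17} .
\]
Testing \eqref{eq:heat} with $\theta-\chi\eta$ and with $(1-\chi)x_2$ gives
\begin{align*}
\|\nabla\theta\|_2^2&=\int\nabla\theta\cdot\nabla(\chi\eta)\,dx-\int\theta\chi\,\uu\cdot\nabla\eta\,dx,\\
\int\theta u_2\,dx&=\int\nabla\theta\cdot\nabla\big((1-\chi)x_2\big)\,dx+\int\theta\chi u_2\,dx .
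\end{align*}
Both right sides are bounded in modulus by $C(\|\nabla\theta\|_2+\mathcal E)$. Since $\int u_2\,dx=0$, the claim follows.
\end{proof}

\begin{theorem}[Lower bound for arbitrary stirring]\label{Thm:Pe}
Under Assumption \ref{Ass}, every $\uu\in V(\Omega_\gamma)$ satisfies
\[
J_1(T_\uu,\gamma)\ge c\,(1+\|\nabla\uu\|_2)^{-8/17},
\]
where $c>0$ depends only on $L$, $\nu$, $b$ and $\|T_d\|_{W^{1,\infty}}$.
\end{theorem}

\begin{proof}
Let $\Pi=1+\Pe$. We may assume that $J_1<\Pi^{-8/17}$. Lemmas \ref{Lem:trace} and \ref{Lem:work} then give $b\le CJ_1^{1/2}\Pi^{4/17}$.
\end{proof}

\begin{theorem}[Lower bound for the Boussinesq system]\label{Thm:Ra}
Let Assumption \ref{Ass} hold. For all $\Rey,\Pra,\Gra>0$ and $\bg_1\in V(\Omega_\gamma)'$, every weak solution of \eqref{eq:Bouss} satisfies
\[
J_1(T,\gamma)\ge c\left(1+\Ra^{17/26}+\mathcal F\right)^{-8/17} .
\]
In particular, $J_1(T,\gamma)\ge c(1+\Ra)^{-4/13}$ if $\bg_1=0$. The constants depend only on $L$, $\nu$, $b$ and $\|T_d\|_{W^{1,\infty}}$.
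\end{theorem}

\begin{proof}
Let $\Pi=1+\Ra^{17/26}+\mathcal F$, and assume again that $J_1<\Pi^{-8/17}$. We test the momentum equation with $\vv$ and use Lemma \ref{Lem:work}:
\[
\Pe^2=\Ra\int_{\Omega_\gamma}Tu_2\,dx+\Rey^2\Pra\,\langle\bg_1,\uu\rangle\le C\,\Pi^{26/17}\,\Pi^{8/17}\left(1+\frac\Pe\Pi\right)+\Pi\,\Pe .
\]
Hence $\Pe\le C\Pi$, and Theorem \ref{Thm:Pe} applies.
\end{proof}

\section{Optimality of the exponent}\label{Sec:Sharp}
In this section we construct flows that attain the rate of Theorem \ref{Thm:Pe}. They consist of many thin rolls that join the hot part of the bottom to the cold part.

The following heuristic, which the proofs do not use, explains the parameters. A roll of width $\ell$ maintains a wall layer of thickness $\delta$ if its speed along the wall is $\ell/\delta^2$. Because of the no-slip condition, the wall layers contribute $\ell^2/\delta^5$ to $\Pe^2$. A speed $U$ in the interior contributes $U^2/\ell^2$. The variance is of order $\delta$ in the wall layers, and of order $\ell\delta^{-2}U^{-3/2}$ in the plumes between the rolls. Balancing both pairs of terms gives $\delta=\Pe^{-8/17}$.

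\subsection{A periodic array of rolls}
We work first in the strip $\{(\xi,y):0<y<\pi\}$. For small $\varepsilon>0$ let
\[
\delta=\varepsilon^8,\qquad h=\varepsilon^4,\qquad\ell=\Lambda\varepsilon^3,\qquad q=\ell/\delta,
\]
where the constant $\Lambda\ge1$ is fixed in Lemma \ref{Lem:wall}. No constant below depends on $\varepsilon$.

Let $s_0$ be a smooth odd function with $s_0(4-r)=s_0(r)$, $s_0(r)=r$ on $[0,1]$, and $s_0''<0$ on $(1,3)$. Let $\chi_1$ be smooth, zero on $[0,1]$, one on $[2,\infty)$ and convex near $1$, with $\chi_1'>0$ on $(1,2)$. Set
\begin{gather*}
F(y)=\delta^{-1}(y/\delta)^{5/4}+\varepsilon^{-22}y^2,\qquad U=F(2h)\in[4\varepsilon^{-14},5\varepsilon^{-14}],\\
f(y)=\chi_1(y/\delta)\big[(1-\chi_1(y/h))F(y)+\chi_1(y/h)U\big]\qquad(0\le y\le\pi/2),
\end{gather*}
and extend $f$ by $f(\pi-y)=f(y)$. The stream function is
\[
\psi(\xi,y)=\ell\,s_0(\xi/\ell)\,f(y).
\]
In this subsection $\uu$, $\omega$ and $\LL$ refer to this $\psi$ and to the variables $(\xi,y)$.

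The profile $f$ vanishes on $[0,\delta]$, has positive derivative on $(\delta,2h)$, and equals $U$ on $[2h,\pi-2h]$. It is convex near $y=\delta$, and $f\ge F$ on $[2\delta,2h]$. On $[\delta,2h]$ we have
\begin{equation}\label{eq:f1}
y|f'|+y^2|f''|\le CF\le C(f+\delta^{-1}),\qquad(f'')^-\le Cf/y^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:f2}
\int_0^\pi|f''|^2\le C\varepsilon^{-40},\qquad\int_0^\pi|f''|\le\frac{CU}h,\qquad\int_0^{2h}\min\{\delta,1/f\}\le C\delta^2 .
\end{equation}

Let $Q=(0,4\ell)\times(0,\pi)$ be one cell. We call its part with $2h<y<\pi-2h$ the \emph{middle}, and the rest the \emph{ends}. From \eqref{eq:f1} and \eqref{eq:f2},
\begin{equation}\label{eq:omega}
\int_{\rm ends}|\omega|\le CU\varepsilon^2,\qquad\int_Q|\omega|\le CU,\qquad\int_{Q\cap\{\psi>0\}}\frac{\omega^-}\psi\le\frac C\ell+\frac{C\ell}\delta\le Cq .
\end{equation}
For $0<P<\max\psi$, the set $Q_P=Q\cap\{\psi>P\}$ is bounded by one smooth closed streamline. We put $Q_0=Q$.

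Let $\Theta$ be the $8\ell$-periodic solution of $\LL\Theta=0$ with $\Theta(\xi,0)=1$ and $\Theta(\xi,\pi)=-1$. By uniqueness, $\Theta$ is even about each line $\xi=\xi_j:=4j\ell$, and odd under the half-turn about the center of $Q$. Let $W$ solve $\LL W=0$ in $Q$ with $W=|\Theta|$ on $\partial Q$.

\begin{lemma}[Variance in one cell]\label{Lem:cell}
We have $\int_Q\Theta^2\le C\ell\varepsilon^8$ and $\int_QW^2\le C\ell\varepsilon^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: two integral bounds.} The flow vanishes for $y\le\delta$, so $\int_0^{4\ell}\Theta\,d\xi$ is affine in $y$ there. As $|\Theta|\le1$, the flux $q_0=-\int_0^{4\ell}\Theta_y(\xi,0)\,d\xi$ is at most $8q$. For continuous $g\ge0$, testing the equation with $\int_0^\Theta g$ gives
\begin{equation}\label{eq:flux}
\int_Qg(\Theta)|\nabla\Theta|^2=q_0\int_{-1}^1g\le8q\int_{-1}^1g .
\end{equation}
For $0<a<1$ let $P(a)$ be the maximum of $\psi$ on $\overline Q\cap\{|\Theta|\ge a\}$. With $B=\max_{\overline Q}\psi|\Theta|$, we have $P(a)\le B/a$.

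Let $\beta$ be smooth, convex and zero on $[-a,a]$, with $|\beta'|\le1$. We multiply $-\LL\beta(\Theta)=\beta''(\Theta)|\nabla\Theta|^2$ by $\psi-P$ and integrate over $Q_P$. The advective term drops out, and Green's formula gives
\[
\int_{\partial Q_P}\beta(\Theta)|\nabla\psi|=\int_{Q_P}(\psi-P)\beta''(\Theta)|\nabla\Theta|^2-\int_{Q_P}\beta(\Theta)\,\omega .
\]
We use \eqref{eq:omega} and \eqref{eq:flux}, and let $\beta(t)$ tend to $(|t|-a)^+$. This yields
\begin{equation}\label{eq:stream}
\int_{\partial Q_P}(|\Theta|-a)^+|\nabla\psi|\le Cq\,(P(a)+B)\qquad(0\le P<\max\psi).
\end{equation}

\emph{Step 2: an inequality at a point.} Suppose that $\Theta=a>0$ and $\psi=P>0$ at some point of $Q$. Let $D_1$ and $D_2$ be the integrals of $|\nabla\Theta|^2$ and $|\nabla\psi|^2$ over $Q\cap\{a/4<\Theta<a/2,\ P/2<\psi<P\}$. We claim that
\begin{equation}\label{eq:sector}
aP\le CD_1/a+C\sqrt{D_1D_2}/P .
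\end{equation}
By the maximum principle, the component of $\{\Theta>a/2\}\cap Q_{P/4}$ that contains the point reaches $\partial Q_{P/4}$. So a simple polygonal arc in $\{\Theta>a/2\}$ crosses the annulus $Q\cap\{P/2<\psi<3P/4\}$. Its image under the half-turn lies in $\{\Theta<-a/2\}$. The two arcs cut the annulus into two parts. Let $O$ be one of them.

Choose $g\in C_c^\infty(a/4,a/2)$ and $\zeta\in C_c^\infty(P/2,3P/4)$ with values in $[0,1]$, such that $\int g\ge a/8$, $\int\zeta\ge P/8$ and $a|g'|+P|\zeta'|\le C$. We apply the divergence theorem on $O$ to the field $\big(\int_0^\Theta g\big)\zeta(\psi)\uu$. Only the first arc contributes, and the normal flux of $\uu$ along it is $\pm d\psi$. Hence
\[
\left|\int_Og(\Theta)\zeta(\psi)\,\uu\cdot\nabla\Theta\right|=\int g\int\zeta\ge\frac{aP}{64} .
\]
Since $g(\Theta)\zeta(\psi)$ vanishes on $\partial O$, the integral on the left equals $-\int_O\nabla\big(g(\Theta)\zeta(\psi)\big)\cdot\nabla\Theta$. This proves \eqref{eq:sector}.

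\emph{Step 3: decay across streamlines.} We apply \eqref{eq:sector} at a maximum point of $\psi\Theta$. There $aP=B$, because $\Theta$ is odd. By \eqref{eq:flux}, $D_1\le Cqa$. By the coarea formula and \eqref{eq:stream} at level $a/8$, $D_2\le CqPB/a^2=CqP^2/a$. Thus $B\le Cq$.

Next we apply \eqref{eq:sector} at a maximum point of $\psi^3\Theta$. Now $|\Theta|\le64a$ on $Q_{P/4}$. We test the equation with $\Theta\zeta_1(\psi)^2$, where $\zeta_1$ rises linearly from $0$ to $1$ on $[P/4,P/2]$. With \eqref{eq:trunc} and \eqref{eq:omega}, this gives $D_1\le Ca^2U/P$. The same two bounds give $D_2\le CPU$. So $aP\le CaU/P$, that is, $P^2\le CU$, and $aP^3\le BP^2\le CqU$. We have shown that
\begin{equation}\label{eq:decay}
\psi|\Theta|\le Cq\ \text{ in }Q,\qquad P(a)\le C\min\left\{q/a,\ (qU/a)^{1/3}\right\}\ \text{ for }0<a<1 .
\end{equation}

\emph{Step 4: the bound for $\Theta$.} In $Q$ we have $\psi\ge cf(y)\min\{\xi,4\ell-\xi\}$. So \eqref{eq:decay} gives $\int_0^{4\ell}\Theta^2d\xi\le Cq\min\{\delta,1/f\}$. By \eqref{eq:f2}, the ends contribute at most $Cq\delta^2=C\ell\varepsilon^8$.

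In the part of the middle where $\ell\le\xi\le3\ell$, we have $|\Theta|\le Cq/(U\ell)\le C\varepsilon^6$. In the rest of the middle, $|\nabla\psi|=U$. The identity $\Theta^2=2\int_0^1(|\Theta|-a)^+da$, the coarea formula and \eqref{eq:stream} give
\[
\int_Q\Theta^2|\nabla\psi|^2\le Cq\int_0^1P(a)(P(a)+q)\,da\le Cq^2U^{1/2} .
\]
For the last inequality we use \eqref{eq:decay}, split the integral at $a=qU^{-1/2}$, and note that $q\le U^{1/2}$. Since $q^2U^{-3/2}\le C\ell\varepsilon^8$, the first claim follows.

\emph{Step 5: the bound for $W$.} We have $0\le W\le1$ and $0\le\psi\le2U\ell$ in $Q$. The function $\varphi=\psi-\psi^2/(8U\ell)$ satisfies
\[
-\Delta\varphi=\frac{|\nabla\psi|^2}{4U\ell}-\left(1-\frac\psi{4U\ell}\right)\omega .
\]
In the middle this is at least $\frac U{4\ell}\big((s_0')^2+|s_0''|\big)\ge cU/\ell$. In the ends it is at least $-|\omega|$. We test $\LL W=0$ with $\varphi$, and use \eqref{eq:stream} with $P=0$ and $a=\varepsilon^2$:
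\[
-\int_QW\Delta\varphi=\int_{\partial Q}|\Theta||\nabla\psi|\le\varepsilon^2\int_Q|\omega|+Cq^2\varepsilon^{-2}\le CU\varepsilon^2 .
\]
By \eqref{eq:omega}, the integral of $W$ over the middle is therefore at most $C\ell\varepsilon^2$. The ends have area $16\ell\varepsilon^4$. Since $W^2\le W$, the proof is complete.
\end{proof}

To pass from constant to variable wall temperatures, we need to know how strongly the walls influence the line between two rolls.

\begin{lemma}[Influence of the walls]\label{Lem:wall}
There are $\Lambda\ge1$ and $c>0$ such that the following holds for small $\varepsilon$. Let $\rho\ge0$ be continuous on $[\xi_j-\ell,\xi_j+\ell]\times[0,\pi]$, with $\LL\rho=0$ in the interior and $\rho\ge1$ on the two horizontal sides. Then $\rho(\xi_j,y)\ge c\varepsilon^2$ for $0\le y\le\pi$.
\end{lemma}

\begin{proof}
The map $(\xi,y)\mapsto(\xi+4\ell,\pi-y)$ preserves the flow, so we may take $j=0$. Then $\LL=-\xi f'\partial_\xi+f\partial_y-\Delta$. We write $\sigma(y)=\int_0^yf$.

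\emph{Step 1: the range $y\le2h$.} Let $\tilde f=f+\delta^{-1}$, $z=\xi\tilde f/q$ and $r=\kappa y/(y+\delta)$, with $\kappa>0$ to be chosen. On $[-\ell,\ell]\times[0,3h]$ define
\[
\rho_1=e^{-r}-z^2-\frac{8\sigma}{q^2}-\frac{\int_0^ye^\sigma}{\int_0^{3h}e^\sigma} .
\]
The last term is annihilated by $\LL$. We have $f\ge y/\delta^2$ on $[2\delta,3h]$. Together with \eqref{eq:f1} this gives, with constants independent of $\kappa$ and $\Lambda$,
\begin{align*}
\LL e^{-r}&=-e^{-r}\big(fr'-r''+(r')^2\big)\le-\frac{c\kappa e^{-r}}{\delta(y+\delta)},\\
-\LL z^2&=2z^2\left(\frac{f'/\delta+f''}{\tilde f}+\frac{(f')^2}{\tilde f^2}\right)+\frac{2\tilde f^2}{q^2}\le\frac{Cz^2}{\delta(y+\delta)}+\frac{4f^2}{q^2}+\frac4{\ell^2},\\
-\frac8{q^2}\LL\sigma&=-\frac8{q^2}(f^2-f')\le-\frac{4f^2}{q^2}+\frac C{\ell^2} .
\end{align*}
Where $\rho_1>0$ we have $z^2<e^{-r}$. Moreover, $\delta h/\ell^2\to0$. So $\LL\rho_1\le0$ on $\{\rho_1>0\}$, if $\kappa$ is a large constant and $\varepsilon$ is small. Also, $\rho_1\le1$ for $y=0$, and $\rho_1\le0$ on the other three sides. The maximum principle gives $\rho\ge\rho_1$.

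For $y\le2h$, the last two terms of $\rho_1$ have size at most $80\Lambda^{-2}+4e^{-Uh/2}$. We fix $\Lambda$ so that $80\Lambda^{-2}\le e^{-\kappa}/4$, and obtain
\begin{equation}\label{eq:stage1}
\rho\ge\tfrac12e^{-\kappa}-C(\xi/\varepsilon^9)^2\qquad(0\le y\le2h).
\end{equation}

\emph{Step 2: the range $y\ge2h$.} By \eqref{eq:stage1} there is a fixed nonzero $\cG_0\in C_c^\infty(\R)$, even, nonincreasing on $[0,\infty)$ and with values in $[0,1]$, such that $\rho(\xi,2h)\ge\cG_0(\xi/\varepsilon^9)$. Let $\cG$ be the bounded solution of $U\cG_y=\cG_{\xi\xi}$ on $\R\times(2h,\pi]$ with $\cG(\xi,2h)=\cG_0(\xi/\varepsilon^9)$. The heat kernel formula gives
\[
\cG(0,y)\ge c\varepsilon^2,\qquad\cG(\pm\ell,y)\le C\varepsilon^6,\qquad\xi\cG_\xi\le0,\qquad|\cG_{yy}|=U^{-2}|\partial_\xi^4\cG|\le C\varepsilon^{-8},
\]
and $|\cG_{\xi\xi}|\le C\varepsilon^9U^{3/2}\le C\varepsilon^{-12}$ for $y\ge1$. On $[2h,\pi]$ we have $f'\le0$, with $f=U$ up to $\pi-2h$. Therefore
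\[
\LL\cG=-f'\xi\cG_\xi+(f/U-1)\cG_{\xi\xi}-\cG_{yy}\le p(y):=C\varepsilon^{-8}+C\varepsilon^{-12}(1-f/U).
\]
The nonnegative function
\[
r_1(y)=\int_{2h}^y\int_{y'}^\pi e^{\sigma(y')-\sigma(y'')}p(y'')\,dy''\,dy'
\]
solves $\LL r_1=p$. Since $f$ is nonincreasing on $[2h,\pi]$ and $f\ge1/\delta$ on $[2h,\pi-2\delta]$, we have $\int_{2h}^{y''}e^{\sigma(y')-\sigma(y'')}dy'\le\min\{3\delta,1/f(y'')\}$. By \eqref{eq:f2},
\[
r_1\le C\varepsilon^{-8}/U+C\varepsilon^{-12}\delta^2\le C\varepsilon^4 .
\]
The maximum principle on $[-\ell,\ell]\times[2h,\pi]$ gives $\rho\ge\cG-r_1-C\varepsilon^6$. Hence $\rho(0,y)\ge c\varepsilon^2$ in this range as well.
\end{proof}

\subsection{The flow in the container}
We now bend the rolls into half circles by a conformal map, in the spirit of \cite{Alben}.

\begin{theorem}[Flows that attain the lower bound]\label{Thm:Sharp}
Let $\gamma=0$ and let Assumption \ref{Ass} hold. Assume that $T_d(\cdot,0)$ is of class $C^2$, odd about $1/2$, and zero near $0$, $1/2$ and $1$. Then for every $\Pi\ge1$ there is a smooth compactly supported $\uu\in V(\Omega_0)$ with
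\[
\|\nabla\uu\|_2\le\Pi\qquad\text{and}\qquad J_1(T_\uu,0)\le C\,\Pi^{-8/17},
\]
where $C$ depends only on $T_d$.
\end{theorem}

\begin{proof}
We use the conformal coordinates $x_1-\frac12+ix_2=e^{\xi+iy}$, with $\xi<-\log2$ and $0<y<\pi$. The wall temperature is $A(\xi)$ for $y=0$ and $-A(\xi)$ for $y=\pi$, where $A(\xi)=T_d(\frac12+e^\xi,0)$ belongs to $C_c^2(-\infty,-\log2)$.

Fix $\chi_0\in C_c^\infty(-\infty,-\log2)$ equal to one on an open interval that contains $\operatorname{supp}A$. Let $\uu$ be the field on $\Omega_0$ whose stream function is $\chi_0(\xi)\psi(\xi,y)$, extended by zero, and let $T=T_\uu$. The conformal factor is bounded above and below on the support of $\uu$. By \eqref{eq:f2},
\begin{equation}\label{eq:cost}
\|\nabla\uu\|_2^2\le C\left(U^2/\ell^2+\ell^2\varepsilon^{-40}\right)\le C\varepsilon^{-34} .
\end{equation}

For small $\varepsilon$ we can choose integers $j_-<j_+$ with $\operatorname{supp}A\subset(\xi_{j_-},\xi_{j_+})$ and $\chi_0=1$ on $[\xi_{j_--1},\xi_{j_++1}]$. Put
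\[
A_j=A(\xi_j),\qquad d_j=\max_{0\le y\le\pi}|T-A_j\Theta|(\xi_j,y),\qquad d=\max_{j_-\le j\le j_+}d_j .
\]
Outside the half annulus $\xi_{j_-}\le\xi\le\xi_{j_+}$ the wall temperature vanishes, and $A_{j_\pm}=0$. So the maximum principle gives $|T|\le d$ there. In particular, $d_{j_--1}\le d$ and $d_{j_++1}\le d$.

We claim that $d\le C\varepsilon^4$. Assume that $d>0$, and choose $j\in[j_-,j_+]$ with $d_j=d$. The flow is symmetric about $\xi=\xi_j$ on $[\xi_{j-1},\xi_{j+1}]\times[0,\pi]$. Thus
\[
w(\xi,y)=\tfrac12\big(T(\xi,y)+T(2\xi_j-\xi,y)\big)-A_j\Theta(\xi,y)
\]
solves $\LL w=0$ on this rectangle. The symmetrization cancels the first-order term in the Taylor expansion of $A$ at $\xi_j$, and $\Theta(\xi_{j-1},\cdot)=\Theta(\xi_{j+1},\cdot)$. Hence $|w|\le C_1\ell^2$ on the horizontal sides, and $|w|\le d+C_1\ell^2$ on the vertical sides. Lemma \ref{Lem:wall} then applies to both functions $(d+C_1\ell^2\pm w)/d$. It gives
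\[
d=\max_y|w(\xi_j,y)|\le d+C_1\ell^2-c\varepsilon^2d .
\]
Therefore $d\le C\ell^2\varepsilon^{-2}\le C\varepsilon^4$.

Now let $j_-\le j<j_+$. The cell between $\xi_j$ and $\xi_{j+1}$ is a translate or a mirror image of $Q$, and we transport $W$ to it. On its boundary, $|T-A_j\Theta|\le d+C\ell|\Theta|$. By the maximum principle, $|T|\le C|\Theta|+d+C\ell W$ in the cell. By Lemma \ref{Lem:cell}, the integral of $T^2$ over the cell is at most
\[
C\left(\ell\varepsilon^8+\ell d^2+\ell^3\varepsilon^2\right)\le C\ell\varepsilon^8 .
\]
There are at most $C/\ell$ cells, and $|T|\le d$ elsewhere. So $J_1(T,0)\le\|T\|_2^2\le C\varepsilon^8$. For large $\Pi$, we use \eqref{eq:cost} and take $\varepsilon$ to be a suitable constant multiple of $\Pi^{-1/17}$. For bounded $\Pi$ we take $\uu=0$.
\end{proof}

\begin{corollary}[Joint optimization of shape and flow]\label{Cor}
Let $T_d=a(x_1)(1-x_2)$, where $a\in C^2([0,1])$ is not identically zero, is odd about $1/2$, and vanishes near $0$, $1/2$ and $1$. There are $c,C>0$ such that, for all $\Pi\ge1$,
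\[
c\,\Pi^{-8/17}\le\inf\big\{J_1(T_\uu,\gamma):\Omega_\gamma\in\mathcal O,\ \uu\in V(\Omega_\gamma),\ \|\nabla\uu\|_2\le\Pi\big\}\le C\,\Pi^{-8/17} .
\]
If $\Ra\le\Pi\le\Pra$, the upper bound is also achieved by a weak solution of \eqref{eq:Bouss} in $\Omega_0$ with $\mathcal F\le C\Pi$.
\end{corollary}

\begin{proof}
Assumption \ref{Ass} holds for every shape, with $b=\nu^2\|a\|_2^2$. The first statement thus follows from Theorems \ref{Thm:Pe} and \ref{Thm:Sharp}. For the second, we take $\uu$ from Theorem \ref{Thm:Sharp}, put $\vv=\uu/(\Rey\Pra)$, and define $\bg_1$ by the momentum equation. Then
\[
\Rey^2\Pra\,\bg_1=\Pra^{-1}\uu\cdot\nabla\uu-\Delta\uu-\Ra\,T_\uu\mathbf e,
\]
so that $\mathcal F\le C(\Pi^2/\Pra+\Pi+\Ra)\le C\Pi$.
\end{proof}

The cost functional of \cite{CHMR} adds to $J_1$ two nonnegative penalties that vanish for $\gamma=0$. Theorems \ref{Thm:Pe}, \ref{Thm:Ra} and \ref{Thm:Sharp} and Corollary \ref{Cor} therefore hold for that functional as well.

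\section{Conclusion}\label{Sec:Conclusion}
For steady no-slip flows in the containers of \cite{CHMR}, with no heat source and with a wall temperature as in Assumption \ref{Ass}, no choice of shape or stirring makes the variance decay faster than $\Pe^{-8/17}$. Buoyancy alone cannot make it decay faster than $\Ra^{-4/13}$. For the antisymmetric data of Corollary \ref{Cor}, the first rate is attained with a flat bottom. For these data, once the stirring is optimized, changing the shape within $\mathcal O$ gains at most a constant factor.

Three questions remain open. The first is whether the rate $\Pe^{-8/17}$ is attained for a wall temperature of one sign, where the symmetry used in Section \ref{Sec:Sharp} is not available. The second is the optimal exponent for unforced solutions; the proof of Theorem \ref{Thm:Ra} uses the momentum equation only through its energy balance. The third is whether time-dependent or three-dimensional flows can do better, since Theorem \ref{Thm:Key} requires the flow to be both steady and planar.

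\end{document}
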